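# The Price of Batched Generation in Stiefel Activation Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Stiefel activation steering (STARS) diversifies $N$ generation paths of a language model by adding orthogonal vectors that maximize the volume spanned by their activations. It requires all paths to be decoded together. We ask how much volume is lost when the paths are decoded in $k$ successive batches, so that each batch is steered before the later ones exist. For arbitrary activations and equal batches, the minimax loss in the STARS objective is exactly $(1-1/k)N\log 2$ in the limit of large hidden dimension. When the steering magnitude is calibrated to the activations as in STARS, the largest fraction of the optimal gain that can be guaranteed has order
$$\frac{1}{\sqrt{\log N\cdot\log(1+k/\log N)}}$$
for all $1\le k\le N$. For fully sequential generation it is $(\pi+o(1))/\log N$. Explicit randomized rules attain these bounds, whereas deterministic rules guarantee no gain, even with two batches.

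## 1 Introduction

Best-of-$N$ generation is useful only when its candidates differ. Zhu et al. (2026) encourage this with STARS. At each token, the method stacks the activations of the $N$ paths into $H\in\mathbb R^{d\times N}$ and seeks a steering matrix $V$ that solves
$$\min_{V^\top V=\alpha I}\ \ell(V)\triangleq-\log\det\big((H+V)^\top(H+V)\big).\tag{1}$$
Their experiments set $\alpha=C\|H\|_2^2$ for a constant $C$.

Problem (1) lets every steering vector depend on every path. In practice the paths need not run at the same time. Memory may limit the batch size, or a verifier may inspect one batch before another is requested. The activations and steering vectors of finished paths can be cached, but their steering cannot be revised.

This creates a conflict. A path gains most from being pushed along its own activation. However, orthogonality then closes that direction to later paths, which may need it more. *What is the best way to steer in $k$ rounds, and how much does it lose?*

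**Contributions.** We answer this question under the two usual measures of online performance.

- In Section 4, we determine the minimax regret for every $k$ dividing $N$, up to a term that vanishes as $d\to\infty$. The volume per path shrinks by the factor $2^{-(1-1/k)/2}$. An optimal rule steers the first $k-1$ batches blindly.
- In Section 5, we determine the order of the optimal competitive ratio under the STARS calibration, for every $k$. When $k\gg\log N$, we locate the leading constant within 10%. It equals $\pi$ if, in addition, $k=N^{o(1)}$ or $k=N^{1/m+o(1)}$ for an integer $m$.
- The rule attaining this ratio is built from the one-step update of Zhu et al., averaged over log-uniformly distributed stepsizes.

All proofs are in Appendix A.

**Notations.** Logarithms are natural. We write $\sigma_j(A)$ for the singular values in decreasing order and $\langle A,B\rangle=\mathrm{Tr}[A^\top B]$. The spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. A contraction is a matrix with $\|A\|_2\le1$. A polar decomposition $A=QP$ has $Q^\top Q=I$ and $P\succeq0$, with $Q$ chosen measurably if it is not unique.

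## 2 Related Works

**Steering for diversity.** Khanh et al. (2025) maximize a volume objective over a product of spheres, and Zhu et al. (2026) introduce the Stiefel formulation (1). Both observe all paths before steering any of them. We know of no earlier analysis of the sequential problem.

**Online allocation.** Feng and Niazadeh (2021) study how the competitive ratio of bipartite allocation depends on the number of batches. Elad et al. (2016) treat online semidefinite programs. Eghbali et al. (2018) use operator monotone functions to maximize spectral objectives, including $\log\det$, under a scalar budget. Our algorithm also uses operator monotonicity, here to ration a matrix-valued budget. Two other ingredients are standard: hedging over logarithmically many scales (El-Yaniv et al., 2001) and telescoping a log-determinant (Hazan et al., 2007).

**Triangular truncation.** Triangular truncation of $n\times n$ matrices has norm of order $\log n$ (Kwapień and Pełczyński, 1970), with leading constant $1/\pi$ (Angelos et al., 1992). Long (2026) gives its exact dimension-free Schatten norms. Truncation also underlies the lower bounds for matrix martingale inequalities of Nazarov et al. (2002) and Junge and Xu (2005). For $k=N$, our impossibility bound $\pi/\log N$ adapts this classical example. The new parts are an online rule that attains the bound and the joint dependence on $k$ and $N$, which is larger than the $\log k$ loss caused by a single truncation when $k=N^{o(1)}$ grows.

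## 3 A Framework for Steering in Rounds

### 3.1 Rules and performance measures

Split the paths into $k$ consecutive batches of size $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$. Write $H=[H_1,\dots,H_k]$ and $H_{<i}=[H_1,\dots,H_{i-1}]$, and partition other matrices with $N$ columns in the same way.

A **$k$-round rule** draws a random seed independent of $H$ and outputs $V$ with $V^\top V=\alpha I$. Each $V_i$ must be a measurable function of the seed and $H_1,\dots,H_i$. As in (1), we consider one token position. Independence holds in the application if each position has its own seed, because the incoming activations depend only on randomness used at earlier positions.

After rescaling, we take $\alpha=1$. Define the gain and its optimal value by
$$\Gamma(H,V)\triangleq\log\det\big((H+V)^\top(H+V)\big),\qquad \Gamma^\star(H)\triangleq\max_{V^\top V=I}\Gamma(H,V).$$
In the original units, $\Gamma=-\ell(V)-N\log\alpha$. Thus $\Gamma$ compares the steered volume with that of the steering frame alone. The concurrent optimum follows from a standard determinant inequality.

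**Lemma 1 (Concurrent optimum).** *Let $d\ge N$. Then $\Gamma^\star(H)=2\sum_j\log(1+\sigma_j(H))$. It is attained at the polar factor of $H$, and $\Gamma(H,U)\le\Gamma^\star(H)$ for every contraction $U$.*

The STARS calibration now reads $\|H\|_2=b\triangleq C^{-1/2}$. We define the **minimax regret** and the **competitive ratio** as
$$\mathcal R_k\triangleq\inf_{\text{rules}}\ \sup_{H}\ \big(\Gamma^\star(H)-\mathbb E\,\Gamma(H,V)\big),\qquad
\rho_k\triangleq\sup_{\text{rules}}\ \inf_{\|H\|_2=b}\ \frac{\mathbb E\,\Gamma(H,V)}{\Gamma^\star(H)}.$$

Randomization is necessary for $k\ge2$. Given a deterministic rule, let $v_1$ be its first steering vector when $H_1=0$. Let the only nonzero column of $H$ be $bv_1$, placed in the second batch. A column operation turns $H+V$ into $V$, so $\Gamma=0$, while $\Gamma^\star=2\log(1+b)$. The rule therefore guarantees no gain, and its regret is unbounded as $b$ grows.

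### 3.2 From contractions to orthogonal frames

Randomization lets a rule spend only part of a direction and place the rest of each steering vector in a random subspace. A **relaxed rule** maps an activation matrix $H$ to a matrix $U$ of the same shape and a matrix $W\in\mathbb R^{N\times N}$, such that
$$U^\top U+W^\top W=I$$
and $(U_i,W_i)$ depends only on $H_1,\dots,H_i$. Its value is
$$F(H,U)\triangleq\log\det\big(I+H^\top H+H^\top U+U^\top H\big).$$
Unlike $\Gamma$, this function is concave on the set of contractions $U$.

> **Algorithm 1: Lifting a relaxed rule** ($d\ge3N$)
>
> 1. Draw a Haar orthogonal matrix $[O_0,O_1,O_2]$, with blocks of widths $d-2N$, $N$ and $N$.
> 2. In round $i$, pass $\tilde H_i=O_0^\top H_i$ to the relaxed rule and receive $(U_i,W_i)$.
> 3. Output $V_i=O_0U_i+O_1W_i$.

**Proposition 1 (Lifting).** *Algorithm 1 is a $k$-round rule, and $\mathbb E\,\Gamma(H,V)\ge\mathbb E\,F(\tilde H,U)$ for every $H$.*

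## 4 Exact Minimax Regret

Suppose that $k$ divides $N$. Let $\Pi$ be the diagonal projection onto the paths in the first $k-1$ batches, and let $\tilde Q$ be the polar factor of $\tilde H$. Consider
$$U=\tilde Q(I-\Pi),\qquad W=\Pi.\tag{2}$$
This is a relaxed rule, since $\tilde Q$ is needed only in the last round. After lifting, the first $k-1$ batches receive a random orthonormal frame. The last batch receives the columns it would have had in the concurrent optimum for $\tilde H$.

**Theorem 1 (Minimax regret).** *If $k$ divides $N$ and $d\ge3N+2$, then*
$$\Big(1-\frac1k\Big)N\log2\ \le\ \mathcal R_k\ \le\ \Big(1-\frac1k\Big)N\log2+\frac{2N^2}{d-3N-1}.$$
*The upper bound is achieved by lifting (2). The lower bound holds for all $d\ge N$.*

For example, Zhu et al. test the size $(d,N)=(2048,20)$. There, sequential generation has minimax regret between $13.16$ and $13.58$. For large $d$ and $N$, two batches already incur half the regret of $N$ batches.

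The hard instances for Theorem 1 have a few very large singular values. The STARS calibration excludes them, and we study it next.

## 5 Optimal Competitive Ratio under Calibration

Blind steering has a poor competitive ratio. A uniformly random frame satisfies $\mathbb E\,\Gamma\le\|H\|_F^2$, so the singular values $b,b/\sqrt N,\dots,b/\sqrt N$ limit its ratio to $O(N^{-1/2})$. The optimal ratio decays only logarithmically. Throughout, let
$$L\triangleq\log N,\qquad \Psi\triangleq\sqrt{L\log(1+k/L)}.$$

**Theorem 2 (Competitive ratio).** *Fix $C>0$, and let $N\to\infty$ with $1\le k\le N$ and $d\ge3N$.*

1. *We have $\rho_k=\Theta(1/\Psi)$, with constants depending only on $C$.*
2. *If $k/L\to\infty$ and $d/N\to\infty$, then $\pi-o(1)\le\Psi\rho_k\le1.1\,\pi+o(1)$.*
3. *If, in addition, $\log N/\log k$ tends to an integer or to infinity, then $\Psi\rho_k\to\pi$.*

*In particular, $\rho_N=(\pi+o(1))/\log N$ when $d/N\to\infty$.*

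Thus the ratio falls like $1/\sqrt k$ until $k$ reaches $\log N$, and very slowly afterwards. The constant $\pi$ does not depend on $C$.

### 5.1 Averaging the one-step update

The one-step update of Zhu et al. starts from a frame $V_0$ orthogonal to $H$. With stepsize $1/t$, it returns $(tV_0+H)(t^2I+H^\top H)^{-1/2}$. Its component $U$ in the range of $H$ satisfies
$$UU^\top=\Phi_t(HH^\top),\qquad \Phi_t(S)\triangleq S(t^2I+S)^{-1}.$$
The matrix $\Phi_t(S)$ records how much of each direction the update spends. It lies between $0$ and $I$ and increases with $S$ in the semidefinite order. Its increments can therefore serve as budgets for successive rounds.

We average these budgets over $t$. For $0<\varepsilon<1$, set $\tau=\varepsilon^2b$, $\lambda=\varepsilon^2/(1+b^2)$ and
$$\Phi(S)\triangleq\frac1L\int_{\tau/N}^{\tau}\Phi_t(S)\,\frac{dt}t=\frac{\log(I+N^2S/\tau^2)-\log(I+S/\tau^2)}{2L}.$$

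> **Algorithm 2: Relaxed rule with averaged stepsizes**
>
> Set $S_0=0$. In round $i=1,\dots,k$:
>
> 1. Update $S_i=S_{i-1}+H_iH_i^\top$.
> 2. Set the budget $D_i=(1-\lambda)\big(\Phi(S_i)-\Phi(S_{i-1})\big)+\frac\lambda kI$.
> 3. Compute a polar decomposition $D_i^{1/2}H_i=Q_iM_i$, and set $Y_i=D_i^{1/2}Q_i$.
> 4. Output $U_i=(1-\varepsilon)^2Y_i$ and the corresponding columns $W_i$ of the upper triangular Cholesky factor of $I-U^\top U$.

Since $YY^\top\preceq\sum_iD_i\preceq I$, we have $\|U\|_2<1$. Hence the Cholesky factor exists, and its first $j$ columns depend only on the first $j$ columns of $U$.

**Proposition 2 (Guarantee).** *Let $N\ge2$, and define*
$$\Lambda_0=\min\left\{\pi\sqrt{\frac k\lambda},\ \frac{\Psi+4\sqrt L}{\sqrt{1-\lambda}}+2\sqrt{\frac L\lambda}\right\},\qquad \Lambda=\Lambda_0+\frac{4(1+b^2)}{\varepsilon^3b}.$$
*Whenever $\|H\|_2\le b$, Algorithm 2 satisfies*
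$$F(H,U)\ge\frac{2(1-\varepsilon)^2(\pi-\varepsilon)\|H\|_*-8\varepsilon b}{\Lambda}-\frac{\varepsilon b}{2L}\|H\|_*.$$

This guarantee needs only an upper bound on $\|H\|_2$, so the norm need not be known exactly in advance.

### 5.2 A matching adversary

An adversary can reveal a direction one random coordinate at a time. Over $n$ rounds, this costs the rule a factor of about $\pi^{-1}\log n$. It can also offer the same direction in $m$ phases of increasing value and stop without warning, which costs a factor $\sqrt m$. A tensor product construction makes these two losses multiply.

**Proposition 3 (Impossibility).** *Let $d\ge N$ and $L\ge\max\{1,2/b\}$. Put $L'=L-\log(4\lceil L\rceil^3)$. Suppose that the integers $K\ge2$, $1\le m\le L$ and $n_1,\dots,n_m\ge1$ satisfy*
$$\sum_jn_j\le k/4,\qquad \sum_j\log(Kn_j)\le L'.$$
*Then*
$$\rho_k\le\Big(1+\frac1L\Big)\Big(\frac K{K-1}+\frac{(1+b)^2}{\sqrt L}\Big)\frac{\pi}{\sqrt{\sum_j\log^2(1+n_j)}}.$$

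## 6 Conclusion

We quantified what Stiefel activation steering gains from concurrency. Decoding in $k$ batches costs $(1-1/k)\log2$ per path in the worst case. Under calibration, sequential decoding can guarantee a fraction $(\pi+o(1))/\log N$ of the optimal gain, and no more. The leading constant remains open for $k=O(\log N)$, and a gap of at most 10% remains when $\log N/\log k$ has a non-integer limit. These are worst-case statements about objective (1). We have not measured their effect on generated text.

## References

- T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
- J. R. Angelos, C. C. Cowen and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 170, 1992.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- R. Eghbali, J. Saunderson and M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312, 2018.
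- N. Elad, S. Kale and J. Naor. Online semidefinite programming. *ICALP*, 2016.
- R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.
- Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. *ITCS*, 2021.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- M. Junge and Q. Xu. On the best constants in some non-commutative martingale inequalities. arXiv:math/0505309, 2005.
- L. T. H. Khanh, D. Zhu, M.-C. Yue and V. A. Nguyen. Test-time diverse reasoning by Riemannian activation steering. arXiv:2511.08305, 2025.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
- Z. Long. Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections. arXiv:2610.10158, 2026.
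- F. Nazarov, G. Pisier, S. Treil and A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.* 542, 2002.
- D. Zhu, L. T. H. Khanh, A. Y.-M. Cheung, M.-C. Yue and V. A. Nguyen. Exploring diverse generation paths via inference-time Stiefel activation steering. arXiv:2601.22010, 2026.

## Appendix A: Proofs of Main Results

We use the following consequence of the Cauchy–Binet formula. For matrices $X$ and $Y$ of the same shape,
$$\det(Y^\top X)^2\le\det(Y^\top Y)\det(X^\top X).\tag{3}$$

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $H=QP$ be a polar decomposition. Then $\Gamma(H,Q)=2\log\det(I+P)$.

Given a contraction $U$, choose $Y$ with $N$ orthonormal columns whose span contains the range of $H+U$. Then $\Gamma(H,U)=\log\det(Y^\top(H+U))^2$, and
$$Y^\top(H+U)=\big[Y^\top QP^{1/2},\ Y^\top U\big]\begin{bmatrix}P^{1/2}\\ I\end{bmatrix}.$$
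By (3) and $UU^\top\preceq I$, the squared determinant is at most $\det(I+Y^\top QPQ^\top Y)\det(I+P)$. This is at most $\det(I+P)^2$, because $Q^\top Y$ is a contraction. ∎

**Proof of Proposition 1.** We have $V^\top V=U^\top U+W^\top W=I$, and $V_i$ uses only the seed and $H_1,\dots,H_i$.

Define the complex matrices
$$Z=(O_1+\mathrm iO_2)^\top H,\qquad G(z)=(\tilde H+U)^\top(\tilde H+U)+(W+zZ)^*(W+zZ).$$
Then $(H+V)^\top(H+V)=\frac12\big(G(1)+\overline{G(1)}\big)$. Concavity of $\log\det$ on Hermitian positive semidefinite matrices gives $\Gamma(H,V)\ge\log\det G(1)$.

Multiplying $O_1+\mathrm iO_2$ by $e^{\mathrm i\theta}$ preserves the Haar measure and leaves $\tilde H,U,W$ unchanged. Therefore
$$\mathbb E\,\Gamma(H,V)\ge\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\log\det G(e^{\mathrm i\theta})\,d\theta.$$
By Cauchy–Binet, $\det G(z)$ is a sum of squared moduli of polynomials in $z$. Its logarithm is thus subharmonic or identically $-\infty$. The circular mean is at least $\log\det G(0)=F(\tilde H,U)$. ∎

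### A.2 Proof of Theorem 1

Let $n=N/k$.

**Upper bound.** Write $\tilde H=\tilde Q\tilde P$ and put
$$X=\begin{bmatrix}\tilde P+I-\Pi\\ \Pi\end{bmatrix},\qquad Y=\begin{bmatrix}I\\ \Pi\end{bmatrix}.$$
For rule (2), $F(\tilde H,U)=\log\det(X^\top X)$. Also $Y^\top X=I+\tilde P$ and $\det(Y^\top Y)=2^{N-n}$. By (3),
$$F(\tilde H,U)\ge\Gamma^\star(\tilde H)-(N-n)\log2.\tag{4}$$

Next, let $H=QP$. Apply Lemma 1 to $\tilde H$ and the contraction $O_0^\top Q$. Since $\tilde H+O_0^\top Q=O_0^\top Q(I+P)$, we obtain
$$\Gamma^\star(\tilde H)\ge\Gamma^\star(H)+\log\det(Q^\top O_0O_0^\top Q).\tag{5}$$

The last determinant has the law of $\det(Z_0^\top Z_0)/\det(Z^\top Z)$, where $Z$ is a standard Gaussian $d\times N$ matrix and $Z_0$ consists of its first $d-2N$ rows. This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(a_j,N)$ variables with $a_j=(d-2N-j+1)/2$, for $j=1,\dots,N$ (Anderson, 2003, Section 8.4).

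The reciprocal of the $j$-th variable has mean $1+N/(a_j-1)$. Jensen's inequality gives
$$-\mathbb E\log\det(Q^\top O_0O_0^\top Q)\le\sum_{j=1}^N\frac N{a_j-1}\le\frac{2N^2}{d-3N-1}.$$
Combining this with (4), (5) and Proposition 1 proves the upper bound.

**Lower bound.** Let $J\in\mathbb R^{N\times N}$ have ones at the positions $(j,j+n)$ and zeros elsewhere. For $\delta>0$, put $T=J+\delta I$ and $R=T^{-1}$. Draw independent uniform signs $\xi_j$, and set
$$Q=[\xi_1e_1,\dots,\xi_Ne_N]\in\mathbb R^{d\times N},\qquad H=QR.$$

Fix a rule and let $\bar U=\mathbb E[Q^\top V]$, which is a contraction. Since $R$ is upper triangular, the first $i$ batches depend only on $\xi_1,\dots,\xi_{in}$. Hence $\bar U_{jl}=\mathbb E[\xi_jV_{jl}]=0$ whenever $j$ lies in a later batch than $l$. In particular, $\langle J^\top,\bar U\rangle=0$.

Let $G_0=I+R^\top R$. The tangent inequality for $\log\det$ at $G_0$ gives
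$$\mathbb E\,\Gamma(H,V)\le\log\det G_0+2\langle RG_0^{-1},\bar U\rangle.$$
As $\delta\to0$,
$$RG_0^{-1}=(I+T^\top T)^{-1}T^\top\longrightarrow\tfrac12J^\top.$$
So the inner product tends to zero, uniformly over rules.

Finally,
$$\Gamma^\star(H)-\log\det G_0=\sum_j\log\frac{(1+\sigma_j(R))^2}{1+\sigma_j(R)^2}.$$
Each summand is invariant under $\sigma\mapsto1/\sigma$, so we may replace $R$ by $T$. The singular values of $T$ tend to those of $J$, which are $N-n$ ones and $n$ zeros. The sum therefore tends to $(N-n)\log2$. For each $\delta$, some choice of signs has at least the average regret, which completes the proof. ∎

### A.3 Proof of Proposition 2

The first lemma splits the value into gains within batches and interference between batches.

**Lemma 2 (Volume bound).** *Let $Y$ be a contraction such that each $M_i=Y_i^\top H_i$ is symmetric positive semidefinite. With $c=1-\varepsilon$,*
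$$F(H,c^2Y)\ge2c^2\sum_i\log\det(I+M_i)-\frac1{2\varepsilon}\sum_i\|Y_i^\top H_{<i}\|_F^2+\varepsilon\log\det(I+H^\top H).$$

*Proof.* Let $G=I+H^\top H+c(H^\top Y+Y^\top H)$ and $E_i=Y_i^\top H_{<i}$. For $x\in\mathbb R^N$, put $y=Y^\top Hx$ and partition both vectors by batches. Since $\|Hx\|\ge\|y\|$,
$$x^\top Gx\ge\sum_j\big(\|x_j\|^2+\|y_j\|^2+2c\,x_j^\top y_j\big).$$
The $j$-th summand is at least $(1-c^2)\|x_j\|^2$, and it is also at least $\|x_j+cy_j\|^2$. In particular, $G\succ0$.

Suppose that $x_j=0$ for $j>i$. Then $y_i=M_ix_i+E_ix_{<i}$. With $z=(I+cM_i)x_i$,
$$x^\top Gx\ge(1-c^2)\|x_{<i}\|^2+\|z+cE_ix_{<i}\|^2\ge z^\top\Big(I+\frac{c^2}{1-c^2}E_iE_i^\top\Big)^{-1}z,$$
where the last step minimizes over $x_{<i}$.

The minimum of the left side over $x_{<i}$ is the quadratic form of the $i$-th successive Schur complement of $G$. The determinants of these complements multiply to $\det G$. Using $\log\det(I+A)\le\mathrm{Tr}A$, we get
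$$F(H,cY)\ge2\sum_i\log\det(I+cM_i)-\frac{c^2}{1-c^2}\sum_i\|E_i\|_F^2.$$
By concavity, $F(H,c^2Y)\ge cF(H,cY)+\varepsilon F(H,0)$. The claim follows from $\log(1+cu)\ge c\log(1+u)$ for $u\ge0$ and $c^3/(1-c^2)\le1/(2\varepsilon)$. ∎

The second lemma limits the range of scales on which one batch can contribute.

**Lemma 3 (Scale bound).** *Let $q$ be measurable on $(0,\infty)$ with $0\le q(t)\le s^2/t^2$, and put*
$$w^2=\int_0^\infty\frac{t\,q(t)^2}{1+q(t)}\,dt.$$
*For every $\theta\in(0,1)$,*
$$\int_0^\infty\log(1+q(t))\,dt\le\min\Big\{\pi s,\ \big(\sqrt{\log(1/\theta)}+4\big)w+2\sqrt\theta\,s\Big\}.$$

*Proof.* The first bound follows from
$$\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s.\tag{6}$$
For the second, we may assume $0<w<\infty$. Put $f=\log(1+q)$. Then $q^2/(1+q)=2(\cosh f-1)\ge f^2+f^4/12$. Hence $\int tf^2\,dt\le w^2$ and $\int tf^4\,dt\le12w^2$. We bound $\int f$ on four sets that cover $(0,\infty)$.

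- On $\{f\le\theta\}$, the integral is at most $\int_0^\infty\min\{\theta,s^2/t^2\}\,dt=2\sqrt\theta\,s$.
- On $(0,w)$, Hölder's inequality bounds it by $(12w^2)^{1/4}\big(\int_0^wt^{-1/3}dt\big)^{3/4}\le3w$.
- On $[w,w/\theta]$, Cauchy–Schwarz bounds it by $w\sqrt{\log(1/\theta)}$.
- On $\{f>\theta,\ t>w/\theta\}$, we have $f\le tf^2/w$, so the integral is at most $w$. ∎

**Proof of Proposition 2.** Algorithm 2 has $Y_i^\top H_i=M_i\succeq0$, so Lemma 2 applies. We estimate its terms in four steps. Write $\sigma_j=\sigma_j(H)$.

*Step 1: identities at one scale.* Define
$$Z_{i,t}=t^2I+S_{i-1},\qquad A_{i,t}=H_i^\top Z_{i,t}^{-1}H_i,\qquad \Delta_{i,t}=\Phi_t(S_i)-\Phi_t(S_{i-1}).$$
The Woodbury identity gives $\Delta_{i,t}=t^2Z_{i,t}^{-1}H_i(I+A_{i,t})^{-1}H_i^\top Z_{i,t}^{-1}\succeq0$. Therefore
$$H_i^\top\Delta_{i,t}H_i=t^2A_{i,t}^2(I+A_{i,t})^{-1}\tag{7}$$
and
$$\mathrm{Tr}[\Delta_{i,t}S_{i-1}]\le\mathrm{Tr}[\Delta_{i,t}Z_{i,t}]=t^2\,\mathrm{Tr}[A_{i,t}(I+A_{i,t})^{-1}]\le t^2\log\det(I+A_{i,t}).\tag{8}$$
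Since $\det(I+A_{i,t})=\det(t^2I+S_i)/\det(t^2I+S_{i-1})$, we also have
$$\sum_i\log\det(I+A_{i,t})=\sum_j\log(1+\sigma_j^2/t^2).\tag{9}$$

*Step 2: interference.* We have $Y_iY_i^\top\preceq D_i$. By (8), (9) and $\log(1+u^2)\le u$,
$$\sum_i\|Y_i^\top H_{<i}\|_F^2\le\sum_i\mathrm{Tr}[D_iS_{i-1}]\le\frac\tau L\|H\|_*+\lambda\|H\|_F^2.\tag{10}$$

*Step 3: gain within a batch.* Fix $i$. Let $q_j(t)$ be the $j$-th largest eigenvalue of $A_{i,t}$ for $t\in[\tau/N,\tau]$, and let $q_j(t)=0$ otherwise. Put $s_j=\sigma_j(H_i)\le b$. Since $A_{i,t}\preceq H_i^\top H_i/t^2$, we have $q_j(t)\le s_j^2/t^2$. Define $w_j$ from $q_j$ as in Lemma 3.

By (7),
$$M_i^2=H_i^\top D_iH_i=\frac{1-\lambda}L\int_{\tau/N}^\tau t\,A_{i,t}^2(I+A_{i,t})^{-1}\,dt+\frac\lambda kH_i^\top H_i.$$
Ky Fan's inequality states that the eigenvalue vector of a sum of symmetric matrices is majorized by the sum of their decreasingly ordered eigenvalue vectors (Bhatia, 1997). It extends to integrals by taking limits. Since $q\mapsto q^2/(1+q)$ is increasing, the eigenvalues of $M_i^2$ are majorized by the numbers
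$$\mu_j^2\triangleq\frac{1-\lambda}Lw_j^2+\frac\lambda ks_j^2.$$
The function $u\mapsto\log(1+\sqrt u)$ is concave, so $\log\det(I+M_i)\ge\sum_j\log(1+\mu_j)$.

Let $\delta_j=\int\log(1+q_j(t))\,dt$. Apply Lemma 3 with $\theta=L/(L+k)$. We have $\theta k\le L$, $w_j\le\mu_j\sqrt{L/(1-\lambda)}$ and $s_j\le\mu_j\sqrt{k/\lambda}$. It follows that $\delta_j\le\Lambda_0\mu_j$. Moreover, $\delta_j\le\pi b\le\Lambda-\Lambda_0$. Thus
$$\log(1+\mu_j)\ge\log\Big(1+\frac{\delta_j}{\Lambda_0}\Big)\ge\frac{\delta_j}{\Lambda_0+\delta_j}\ge\frac{\delta_j}\Lambda.$$

*Step 4: summation.* Summing over $j$ and $i$ and using (9),
$$\Lambda\sum_i\log\det(I+M_i)\ge\sum_{j=1}^N\int_{\tau/N}^\tau\log(1+\sigma_j^2/t^2)\,dt.$$
By (6), the integral over $(0,\infty)$ equals $\pi\sigma_j$. The part over $(\tau,\infty)$ is at most $\sigma_j^2/\tau$. Since $\log(1+u^2)\le2\sqrt u$, the part over $(0,\tau/N)$ is at most
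$$4\sqrt{\sigma_j\tau/N}\le\varepsilon\sigma_j+\frac{4\tau}{\varepsilon N}.$$
Hence
$$\Lambda\sum_i\log\det(I+M_i)\ge(\pi-\varepsilon)\|H\|_*-4\varepsilon b-\|H\|_F^2/\tau.\tag{11}$$

Insert (10), (11) and $\log\det(I+H^\top H)\ge\|H\|_F^2/(1+b^2)$ into Lemma 2. The coefficient of $\|H\|_F^2$ is at least
$$\frac\varepsilon{1+b^2}-\frac\lambda{2\varepsilon}-\frac2{\tau\Lambda}\ge0,$$
because each subtracted term is at most $\varepsilon/(2(1+b^2))$. The remaining terms give the proposition. ∎

### A.4 Proof of Proposition 3

*Construction.* Set
$$n_{m+1}=K^m\lceil L\rceil^2,\qquad p_j=n_{j+1}\cdots n_{m+1},\qquad a_j=K^j\lceil L\rceil^2/L.$$
For $1\le j\le m$, we have $a_j\ge L$ and $a_j/p_j\le K^{j-m}/L$. The hypotheses give $p_0\le N/(4m)$. Identify $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_{m+1}}$ with the first $p_0$ coordinates of $\mathbb R^d$.

Draw independent vectors $x_j$ uniformly from $\{\pm n_j^{-1/2}\}^{n_j}$, for $j\le m+1$. Let $x_j^{(i)}$ be $x_j$ with all coordinates after the $i$-th set to zero. For $j\le m$ and $i\le n_j$, define a block with $p_j$ columns by
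$$B_{j,i}=\frac{a_j}{p_j\sqrt{n_j}}\ x_1\otimes\cdots\otimes x_{j-1}\otimes x_j^{(i)}\otimes I_{p_j}.$$
We call $B_j=[B_{j,1},\dots,B_{j,n_j}]$ phase $j$.

For $\nu\le m$, the instance $H^{(\nu)}$ is arranged as follows. The first batch contains the column $be_d$. The blocks $B_{j,i}$ with $j\le\nu$ follow in lexicographic order, each starting in a new batch. All other columns are zero.

Every batch has at least $N/(2k)$ columns, so the number of batches used is at most
$$1+\sum_{j\le m}n_j\Big(1+\frac{2kp_j}N\Big)\le1+\frac k4+\frac{2kmp_0}N\le k.$$
The last step uses $k\ge4$, which follows from the hypotheses.

*The concurrent optimum.* Let $T_n$ be the $n\times n$ upper triangular matrix of ones. It satisfies $\|T_n\|_F\le n$, and its singular values are given by the classical formula
$$\sigma_l(T_n)=\frac1{2\sin\frac{(2l-1)\pi}{4n+2}}\ge\frac n{\pi l},\qquad l=1,\dots,n.$$
The singular values of $B_j$ are $a_j\sigma_l(T_{n_j})/(p_jn_j)$, each with multiplicity $p_j$. Therefore
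$$\|B_j\|_2\le\frac{K^{j-m}}L,\qquad \|B_j\|_F^2\le\frac{a_j}L,\qquad \|B_j\|_*\ge\frac{a_j}\pi\log(1+n_j).$$
The phases together have spectral norm at most $2/L\le b$, and their columns are orthogonal to $e_d$. Hence $\|H^{(\nu)}\|_2=b$. Deleting columns cannot increase singular values, so Lemma 1 gives
$$\Gamma^\star(H^{(\nu)})\ge\frac{2\|B_\nu\|_*}{1+1/L}\ge\frac{2a_\nu\log(1+n_\nu)}{\pi(1+1/L)}.\tag{12}$$

*The gain of a rule.* Run any rule on $H^{(m)}$, and let $V_{j,i}$ be the steering block assigned to $B_{j,i}$. With the same seed, it assigns the same blocks on $H^{(\nu)}$ for all $j\le\nu$. Define
$$x=x_1\otimes\cdots\otimes x_{m+1},\qquad y_j=x_{j+1}\otimes\cdots\otimes x_{m+1},\qquad g_j=\Big(\sum_i\mathbb E\|V_{j,i}^\top x\|^2\Big)^{1/2}.$$
Both $x$ and $y_j$ are unit vectors. Orthonormality of $V$ gives $\sum_jg_j^2\le1$.

Let $\mathcal F_{j,i}$ be generated by the seed and $x_1,\dots,x_{j-1},x_j^{(i)}$. The block $V_{j,i}$ is $\mathcal F_{j,i}$-measurable. Since $\mathbb E[y_jy_j^\top]=I/p_j$,
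$$B_{j,i}=\frac{a_j}{\sqrt{n_j}}\,\mathbb E[xy_j^\top\mid\mathcal F_{j,i}].$$
By Cauchy–Schwarz,
$$\sum_i\mathbb E\langle B_{j,i},V_{j,i}\rangle=\frac{a_j}{\sqrt{n_j}}\sum_i\mathbb E[x^\top V_{j,i}y_j]\le a_jg_j.$$

The inequality $\log\det G\le\mathrm{Tr}[G-I]$ gives $\Gamma(H,V)\le\|H\|_F^2+2\langle H,V\rangle$. Put $\bar g_\nu=\sum_{j\le\nu}K^{j-\nu}g_j$. The expected gain of the rule on $H^{(\nu)}$ is then at most
$$b^2+2b+\sum_{j\le\nu}a_j\Big(\frac1L+2g_j\Big)\le2a_\nu\Big(\bar g_\nu+\frac{(1+b)^2}L\Big).\tag{13}$$

*Comparison.* Suppose the rule guarantees a ratio $\rho>0$. Averaging its guarantee over the signs and using (12) and (13), we obtain
$$\rho\log(1+n_\nu)\le\pi\Big(1+\frac1L\Big)\Big(\bar g_\nu+\frac{(1+b)^2}L\Big),\qquad\nu=1,\dots,m.$$
Take Euclidean norms over $\nu$. Young's convolution inequality gives $\|\bar g\|\le\sum_{l\ge0}K^{-l}=K/(K-1)$. Since $m\le L$, the proposition follows. ∎

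### A.5 Proof of Theorem 2

Lift Algorithm 2 by Algorithm 1, and let $\|H\|_2=b$. Then $\|\tilde H\|_2\le b$ and $\|\tilde H\|_*\le\|H\|_*$. By Jensen's inequality,
$$\mathbb E\|\tilde H\|_*\ge\big\|\mathbb E[O_0O_0^\top]H\big\|_*=(1-2N/d)\|H\|_*.$$
Also $b\le\|H\|_*$ and $\Gamma^\star(H)\le2\|H\|_*$. Propositions 1 and 2 therefore give
$$\rho_k\ge\frac{(1-\varepsilon)^2(\pi-\varepsilon)(1-2N/d)-4\varepsilon}\Lambda-\frac{\varepsilon b}{4L},\tag{14}$$
whenever the right side is nonnegative.

If part 1 failed, there would be a sequence along which $\Psi\rho_k$ leaves every compact subset of $(0,\infty)$. Along a subsequence, $k/L$ is either bounded or tends to infinity. It therefore suffices to treat these two cases.

**Case 1: $k=O(L)$.** Here $\Psi=\Theta(\sqrt k)$. Take $\varepsilon=1/10$. The first numerator in (14) exceeds $0.4$, and $\Lambda=O(\sqrt k)=o(L)$. Thus $\rho_k=\Omega(1/\sqrt k)$.

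For the upper bound, use $\rho_k\le1$ if $k<4$. Otherwise apply Proposition 3 with $K=2$, all $n_j=1$ and $m=\lfloor\min\{k/4,L'\}\rfloor=\Theta(k)$. This gives $\rho_k=O(1/\sqrt k)$.

**Case 2: $k/L\to\infty$.** For fixed $\varepsilon$, we have $\Lambda\le(1+o(1))\Psi/\sqrt{1-\lambda}$. Moreover, $\Psi\le L$ for large $N$. Multiply (14) by $\Psi$, let $N\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\liminf\Psi\rho_k\ge\pi\liminf(1-2N/d).$$
This is at least $\pi/3$, and it equals $\pi$ when $d/N\to\infty$.

For the upper bound, set
$$n=\Big\lfloor\frac k{4L}\Big\rfloor,\qquad K=\lceil\log n\rceil,\qquad u=\frac{L'-\log K}{\log(Kn)},\qquad f=u-\lfloor u\rfloor.$$
Then $n,K\to\infty$ and $u\sim L/\log(1+k/L)$. In particular, $u\ge1-o(1)$, $u=o(L)$ and $u\log^2n\sim\Psi^2$.

Take $m=\lfloor u\rfloor+1$, with $n_j=n$ for $j<m$ and $n_m=\lfloor n^f\rfloor$. For large $N$, we have $m\le L$, $\sum_jn_j\le k/4$ and
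$$\sum_j\log(Kn_j)\le u\log(Kn)+\log K=L'.$$
Since $\sum_j\log^2(1+n_j)\ge(\lfloor u\rfloor+f^2)\log^2n$, Proposition 3 yields
$$\Psi\rho_k\le(1+o(1))\,\pi\sqrt{\frac u{\lfloor u\rfloor+f^2}}.$$

The fraction under the root is a continuous function of $u>0$. On $[1,\infty)$ it is at most
$$\max_{0\le f\le1}\frac{1+f}{1+f^2}=\frac{1+\sqrt2}2<1.21.$$
This completes parts 1 and 2.

The fraction equals $1$ at positive integers and tends to $1$ at infinity. If $\log N/\log k$ tends to an integer or to infinity, then so does $u$. This proves part 3. Finally, $\Psi\sim\log N$ when $k=N$. ∎
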